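# The number of directions needed by projection regression depth and its induced median

Claude

*Autonomous unpublished manuscript*

**Abstract.** The median induced from projection regression depth (PRD) has asymptotic breakdown point $1/2$. Its definition involves all unit directions in $\mathbb R^p$, whereas its approximate algorithms use $N$ of them. This article determines how much robustness survives the approximation. For any design that puts no mass on hyperplanes and any finite set of directions, the breakdown point is exactly $\kappa/(1+\kappa)$, where $\kappa$ is a worst-case sign correlation. For every such design it is at most $\sqrt{\log(2N)/\lfloor p/2\rfloor}$. Resisting a fixed fraction of outliers therefore takes exponentially many directions, even if only responses are contaminated and even if the directions are searched adaptively. In the location problem $p$ directions suffice. For normal predictors and random directions, the sharp threshold for breakdown point $\varepsilon$ is $N=\cos(\pi\varepsilon/(2-2\varepsilon))^{-p+o(p)}$. Directions generated from $p$-point subsets of the data are also needed in exponential number for every design, and their breakdown probability is found exactly for symmetric designs. The upper bounds for fixed directions extend to the median induced from regression depth.

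## 1 Introduction

Two notions of depth supply the best-known medians in linear regression. One is the regression depth (RD) of Rousseeuw and Hubert (1999) (RH99). The other is the projection regression depth (PRD) of Zuo (2021), which derives from the P-estimates of Maronna and Yohai (1993) (MY93).

Let $y$ be a response, $x\in\mathbb R^{p-1}$ a vector of predictors, $p\ge2$, and $w=(1,x')'$. A fit $\beta\in\mathbb R^p$ has residual $r(\beta)=y-w'\beta$. For a distribution $F$ of $(x,y)$ and $v\ne0$, put

$$g(\beta,v;F)=\operatorname{Med}_{w'v\neq0}\Big(\frac{r(\beta)}{w'v}\Big),\qquad \mathrm{UF}(\beta;F)=\sup_{\|v\|=1}|g(\beta,v;F)|. \tag{1}$$

Here Med is the midpoint of the interval of medians. The usual scale factor $\mathrm{MAD}(y)$ involves neither $\beta$ nor $v$ and is set to one. The PRD of $\beta$ is $1/(1+\mathrm{UF})$, and the PRD median minimizes the unfitness UF. Its main attraction is an asymptotic breakdown point (ABP) of $1/2$ (MY93, Zuo (2018)), against $1/3$ for the RD median (Van Aelst and Rousseeuw (2000)).

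Zuo (2019) (Z19) finds exact evaluation of (1) impractical beyond very small $p$ and replaces the supremum by a maximum over $N$ directions. The two recommended algorithms are AA-UF-1, with uniformly random directions, and AA-UF-3, with directions computed from $p$ observations at a time. In both, $N$ is a tuning parameter. The value $1/2$, however, is proved only for the full supremum. This raises the following question.

*What is the breakdown point of the PRD median based on $N$ directions, and how large must $N$ be?*

For the projection median in location the answer is immediate. With $p$ linearly independent directions one obtains a coordinatewise median, whose ABP is already $1/2$. Regression behaves differently, because a very bad regression hyperplane can still pass through the middle of the data. We give an exact formula for the ABP and show that $N$ must be exponential in $p$ for *every* nondegenerate design and every choice of directions.

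Earlier work on finitely many directions concerns location depth. The approximation was proposed by Dyckerhoff (2004) and Cuesta-Albertos and Nieto-Reyes (2008), and Nagy, Dyckerhoff and Mozharovskyi (2020) found its convergence rates. The closest result is that of Briend, Lugosi and Oliveira (2023). For isotropic log-concave laws, they show that intermediate values of halfspace depth require exponentially many uniformly random directions. They also show that $O(p\log p)$ directions locate the median of such a law when it is symmetric and uncontaminated. In regression, Hawkins and Olive (2002) show that resampling algorithms lose robustness when they examine too few *candidate fits*. The loss studied here occurs even when every $\beta\in\mathbb R^p$ is examined. Our main geometric tool is that a hyperplane through random points splits any distribution almost evenly. This fact is due to Clarkson and Shor (1989), Wagner (2006) and Devroye and King (2011).

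Section 2 gives the exact ABP for a given set of directions. Section 3 bounds the number of directions for an arbitrary design, and Section 4 finds the sharp threshold for the normal design. Section 5 treats AA-UF-3, Section 6 treats the RD median, and Section 7 concludes.

## 2 Breakdown point for a given set of directions

### 2.1 The breakdown problem

Let $F_0$ be the uncontaminated distribution. The *design* is the law of $w$ under $F_0$. The symbol $P$ refers to $F_0$, and $\Pr$ is used when auxiliary randomness is involved. Throughout we assume, as in Z19,

**(A1)** $P(w'v=0)=0$ for every $v\neq0$.

Write $F_{\varepsilon,G}=(1-\varepsilon)F_0+\varepsilon G$. For a set $V$ of $N$ unit vectors, let

$$\mathrm{UF}_V(\beta;F)=\max_{v\in V}|g(\beta,v;F)|,$$

and let $T_V(F)$ be the set of its minimizers. The ABP of the approximate median is

$$\varepsilon^*(V)=\inf\Big\{\varepsilon:\ \sup_G\ \sup_{\beta\in T_V(F_{\varepsilon,G})}\|\beta\|=\infty\Big\}.$$

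Define

$$c(u,v)=E[\operatorname{sgn}(w'u)\operatorname{sgn}(w'v)],\qquad \kappa(V)=\min_{\|u\|=1}\max_{v\in V}|c(u,v)| .$$

By (A1) and dominated convergence, $c$ is continuous at nonzero arguments, so the minimum is attained. Also $P((w'u)(w'v)>0)=(1+c(u,v))/2$. For $\varepsilon<1/2$ put $\kappa_\varepsilon=\varepsilon/(1-\varepsilon)$. Then

$$(1-\varepsilon)\frac{1+\kappa_\varepsilon}{2}=\frac12,\qquad 1-\kappa_\varepsilon^2=\frac{1-2\varepsilon}{(1-\varepsilon)^2}. \tag{2}$$

By *response contamination along $u$* we mean that $G$ is the law of $(x,Mw'u)$, where $x$ is distributed as under $F_0$ and $M$ is large. It moves a random fraction $\varepsilon$ of the responses onto the fit $Mu$ and leaves the design unchanged.

### 2.2 Theoretical results

**Lemma 2.1.** For $\varepsilon<1/2$ and $R\ge0$,
$$K(R,\varepsilon):=\sup_{\|\beta\|\le R}\sup_G\mathrm{UF}(\beta;F_{\varepsilon,G})<\infty .$$

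**Proof:** We have $\sup_{\|v\|=1}P(|w'v|\le s)\to0$ as $s\downarrow0$. Otherwise a convergent sequence of directions and the reverse Fatou lemma would contradict (A1). Hence there is a $K$ such that, for all unit $v$,
$$(1-\varepsilon)\,P\big(|y|+R\|w\|\le K|w'v|\big)>1/2.$$
For $\|\beta\|\le R$ and any $G$, the ratio in (1) is then defined and lies in $[-K,K]$ with probability above $1/2$. So its median lies in $[-K,K]$. ∎

**Lemma 2.2.** Let $0<\varepsilon<1/2$ and $\|u\|=1$. Let $G_M$ be concentrated on the hyperplane $y=Mw'u$, and put $F_M=F_{\varepsilon,G_M}$. Suppose that $v_M\to v\ne0$ as $M\to\infty$, that $G_M(w'v_M=0)=0$, and that $|c(u,v)|<\kappa_\varepsilon$. Then
$$g(Mu,v_M;F_M)=0\quad\text{for all large }M,$$
although $\mathrm{UF}(Mu;F_M)\ge M-K(0,\varepsilon)$.

**Proof:** Under $F_0$, $r(Mu)/(Mw'v_M)\to-w'u/w'v$ almost surely. The $F_0$-probabilities that the ratio is positive and negative thus tend to $(1-c(u,v))/2$ and $(1+c(u,v))/2$. Under $G_M$ the ratio is zero. By (2), both signs eventually have $F_M$-probability below $1/2$, so zero is the only median. The last claim follows from $g(Mu,u;F_M)=g(0,u;F_M)-M$. ∎

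**Theorem 2.1.** Let $V$ be finite and $\kappa=\kappa(V)$. Then $\kappa<1$ and

$$\varepsilon^*(V)=\frac{\kappa}{1+\kappa}. \tag{3}$$

More precisely:

(i) If $\varepsilon<\kappa/(1+\kappa)$, then $\inf_G\mathrm{UF}_V(\beta;F_{\varepsilon,G})\to\infty$ as $\|\beta\|\to\infty$.

(ii) If $\kappa/(1+\kappa)<\varepsilon<1/2$, then response contamination along some unit $u$ gives $\mathrm{UF}_V(Mu;F_M)=0$ for all large $M$.

(iii) Suppose also that $V$ contains more than $p$ pairwise nonparallel directions, that $E\|w\|<\infty$, and that $y$ has a conditional density given $x$ bounded by a constant $L$. Then for $\varepsilon$ as in (ii) and every $R$, there is a $G$ for which $T_V(F_{\varepsilon,G})$ is nonempty and *all* its elements have norm above $R$.

**Proof:** Fix $v_1\in V$. If $|c(u,v)|=1$ for some $v\in V$, then $c(u,v_1)$ is one of the finitely many numbers $\pm c(v,v_1)$. But $c(\cdot,v_1)$ takes every value in $[-1,1]$ on the connected unit sphere. Hence $\kappa<1$.

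(i) Let $\|\beta_k\|\to\infty$ and let the $G_k$ be arbitrary. It suffices to treat a subsequence along which $\beta_k/\|\beta_k\|$ converges, say to $u$. Choose $v\in V\cup(-V)$ with $c(u,v)\ge\kappa$. On the event $(w'u)(w'v)>0$ we have $r(\beta_k)/w'v\to-\infty$. The uncontaminated part of the distribution gives this event mass at least $(1-\varepsilon)(1+\kappa)/2>1/2$. Therefore $g(\beta_k,v;F_{\varepsilon,G_k})\to-\infty$.

(ii) Here $\kappa<\kappa_\varepsilon$. Take $u$ attaining the minimum in $\kappa(V)$ and apply Lemma 2.2 to each $v\in V$.

Every minimizer has $\mathrm{UF}_V\le K(0,\varepsilon)$, by comparison with $\beta=0$. So (i) and (ii) give (3).

(iii) Remove parallel copies from $V$, so that still $N>p$, and take $u$ as in (ii). Define
$$\psi(\beta)=\big(E[\operatorname{sgn}r(\beta)\operatorname{sgn}(w'v)]\big)_{v\in V}\in\mathbb R^N .$$
Each coordinate is Lipschitz with constant $2LE\|w\|$. Hence $\psi(\mathbb R^p)$ is Lebesgue null in $\mathbb R^N$.

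Let $D$ be the set of $x$ with $w'a\neq0$ for all $a\in V\cup\{u\}$. For $x\in D$ put
$$\sigma(x)=\big(\operatorname{sgn}(w'u)\operatorname{sgn}(w'v)\big)_{v\in V}.$$
An affine relation among the coordinates of $\sigma$, multiplied by $\operatorname{sgn}(w'u)$, becomes a linear relation among the functions $\operatorname{sgn}(w'a)$, $a\in V\cup\{u\}$. These vectors $a$ are pairwise nonparallel because $\kappa<1$. So at most one of the functions is constant, and each of the others jumps across its own hyperplane. The relation is therefore trivial, and the convex hull of $\sigma(D)$ has interior points. Consequently some finitely supported law $Q$ on $D$ satisfies

$$(1-\varepsilon)\psi(\beta)+\varepsilon E_Q\sigma\neq0\quad\text{for all }\beta. \tag{4}$$

Let $G_M$ be the law of $(x,Mw'u)$ with $x\sim Q$. By Lemma 2.2, $\mathrm{UF}_V(Mu;F_M)=0$ for large $M$.

For large $M$ and all $\|\beta\|\le R$, every contaminating point has $\operatorname{sgn}r(\beta)=\operatorname{sgn}(w'u)$. The $N$ ratios $r(\beta)/w'v$ then have no atom at zero under $F_M$, and their expected signs form the vector in (4). One of them thus has a nonzero median, so $\beta$ is not a minimizer. ∎

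**Remarks 2.1.**

(I) The number $(1-\kappa(V))/2$ is the covering radius of $V\cup(-V)$ for the distance $P(\operatorname{sgn}w'u\ne\operatorname{sgn}w'v)$. The error distribution does not enter (3).

(II) Above the breakdown point, a fit whose true depth is arbitrarily close to zero receives approximate depth one. Part (iii) shows that no rule for breaking ties repairs this.

(III) If $N<p$, the Borsuk–Ulam theorem applied to $u\mapsto(c(u,v))_{v\in V}$ gives $\varepsilon^*(V)=0$. ∎

## 3 Number of directions for an arbitrary design

### 3.1 Fixed directions

To bound $\kappa(V)$ we need a $u$ that is nearly uncorrelated with all of $V$. A uniformly random $u$ need not work, since the design is arbitrary. We take instead the normal of a hyperplane through random design points.

The next lemma is an explicit continuous version of the known bounds on unbalanced hyperplane splits (Wagner (2006), Devroye and King (2011)). We prove it by the sampling argument of Clarkson and Shor (1989).

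The proof uses the upper bound theorem of McMullen (1970). With $h=\lceil d/2\rceil$, a $d$-dimensional polytope with at most $n$ vertices has at most $f(n,d)$ facets, where
$$f(n,d)=\frac{n}{n-h}\binom{n-h}{h}\ \ (d=2h),\qquad f(n,d)=2\binom{n-h}{h-1}\ \ (d=2h-1).$$
In both cases, for $k\geq1$,

$$f(d+k,d)\Big/\binom{d+k}{d}=2\binom{h+k-1}{k}\Big/\binom{2h+k-1}{k}. \tag{5}$$

**Lemma 3.1.** Let $z$ be a random vector in $\mathbb R^{d+1}$, $d\ge1$, with $\Pr(z'a=0)=0$ for all $a\ne0$. Define $c$ with $z$ in place of $w$. Let $U\neq0$ be orthogonal to $d$ independent copies $z_1,\dots,z_d$ of $z$. Then for every fixed $v\neq0$ and $0<t<1$,
$$\Pr\big(|c(U,v)|\ge t\big)\le2(1-t^2)^{\lceil d/2\rceil}.$$

**Proof:** Take further independent copies $z_{d+1},z_{d+2},\dots$ and put $X_i=z_i/(z_i'v)$. These points lie in the $d$-dimensional affine space $\{X:X'v=1\}$. Almost surely any $d+1$ of them are affinely independent. Since $\operatorname{sgn}(X_i'U)=\operatorname{sgn}(z_i'U)\operatorname{sgn}(z_i'v)$,
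$$Y:=\Pr(X_{d+1}'U>0\mid U)=\frac{1+c(U,v)}2 .$$

The points $X_1,\dots,X_d$ span a facet of the convex hull of $X_1,\dots,X_{d+k}$ exactly when $X_{d+1}'U,\dots,X_{d+k}'U$ all have the same sign. By exchangeability, the expected number of facets is $\binom{d+k}{d}E[Y^k+(1-Y)^k]$. Thus (5) gives
$$\binom{2h+k-1}{k}E[Y^k+(1-Y)^k]\le2\binom{h+k-1}{k}.$$
This also holds for $k=0$. Multiply by $s^k$, where $0<s<1$, and sum over $k\ge0$:
$$E\big[(1-sY)^{-2h}+(1-s(1-Y))^{-2h}\big]\le2(1-s)^{-h}.$$

If $|c(U,v)|\ge t$, then $\max(Y,1-Y)\ge(1+t)/2$. With $s=2t/(1+t)$, Markov's inequality bounds the probability of this event by
$$2(1-t)^{2h}\Big(\frac{1+t}{1-t}\Big)^h=2(1-t^2)^h. \qquad ∎$$

For the opposite direction we use the packing bound of Haussler (1995), applied to homogeneous halfspaces in $\mathbb R^p$, which have VC dimension $p$:

**(H)** For any design and $0<\eta\le1$, there is a set of at most $e(p+1)(2e/\eta)^p$ unit vectors such that every unit $u$ has a $\tilde u$ in the set with $P(\operatorname{sgn}w'u\ne\operatorname{sgn}w'\tilde u)\le\eta$.

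From now on $h=\lfloor p/2\rfloor$ and $\bar\kappa_N=\sqrt{1-(2N)^{-1/h}}$.

**Theorem 3.1.** For every design satisfying (A1) and every set $V$ of $N$ directions,

$$\kappa(V)\le\bar\kappa_N,\qquad \varepsilon^*(V)\le\frac{\bar\kappa_N}{1+\bar\kappa_N}\le\sqrt{\frac{\log(2N)}{\lfloor p/2\rfloor}}. \tag{6}$$

For $0<\varepsilon<1/2$, the least size $N(\varepsilon)$ of a set $V$ with $\varepsilon^*(V)\ge\varepsilon$ satisfies

$$\frac12\Big(\frac{(1-\varepsilon)^2}{1-2\varepsilon}\Big)^{\lfloor p/2\rfloor}\le N(\varepsilon)\le e(p+1)\Big(\frac{4e(1-\varepsilon)}{1-2\varepsilon}\Big)^{p}. \tag{7}$$

**Proof:** We may assume $\kappa=\kappa(V)>0$. Apply Lemma 3.1 with $z=w$ and $d=p-1$. Every realization of $U$ has $|c(U,v)|\ge\kappa$ for some $v\in V$. Hence $1\le2N(1-\kappa^2)^h$, that is, $\kappa\le\bar\kappa_N$. Now (6) follows from (3) and $1-e^{-s}\le s$.

By (3), $\varepsilon^*(V)\ge\varepsilon$ if and only if $\kappa(V)\ge\kappa_\varepsilon$. Together with (2), this gives the left side of (7). For the right side, take the set in (H) with $\eta=(1-\kappa_\varepsilon)/2$. It has $c(u,\tilde u)\ge1-2\eta=\kappa_\varepsilon$ for every $u$. ∎

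### 3.2 Adaptive search and finite samples

One might hope to do better by optimizing over $v$, for example with simulated annealing or the Nelder–Mead method. Dyckerhoff, Mozharovskyi and Nagy (2021) study such methods for location depths.

A *search rule with budget $N$* is a measurable procedure that knows the design and has a random seed. To evaluate $\beta$, it chooses unit vectors $v_1,\dots,v_N$ in turn and learns $g(\beta,v_j;F)$ after each choice. It reports $\max_j|g(\beta,v_j;F)|$. It has no other access to $\beta$ or to the responses, so its output is regression invariant.

**Theorem 3.2.** Fix a design satisfying (A1), a search rule with budget $N$, and $0<\varepsilon<1/2$. There is a unit $u$, not depending on the seed, with the following property. Under response contamination along $u$, the rule reports unfitness zero at $Mu$ for all large $M$, with probability at least
$$1-2N\Big(\frac{1-2\varepsilon}{(1-\varepsilon)^2}\Big)^{\lfloor p/2\rfloor}.$$

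**Proof:** Let $V_0$ be the set of directions that the rule chooses when every answer is zero. It is a function of the seed. Take $U$ as in the proof of Theorem 3.1, independent of the seed. By Lemma 3.1,
$$\Pr\Big(\max_{v\in V_0}|c(U,v)|\ge\kappa_\varepsilon\Big)\le2N(1-\kappa_\varepsilon^2)^h.$$
By Fubini's theorem the same bound holds with some fixed unit $u$ in place of $U$. Outside this event, Lemma 2.2 gives $g(Mu,v;F_M)=0$ for all $v\in V_0$ and all large $M$. By induction on $j$, the rule then chooses exactly the directions in $V_0$ and receives only zeros. ∎

The bound (6) also has a version for each individual sample.

**Proposition 3.1.** Let $(x_i,y_i)$, $i\le n$, be a sample with $n\ge p$ in which any $p$ of the $w_i$ are linearly independent. Let $V$ be any $N$ directions with $w_i'v\ne0$ for all $i$ and all $v\in V$. If $m>n\bar\kappa_N$, then by adding $m$ observations one can give a fit of arbitrarily large norm the value $\mathrm{UF}_V=0$.

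**Proof:** Convolve the empirical law of the $x_i$ with $N(0,\tau^2I)$. The resulting design $P_\tau$ satisfies (A1). By (6) there is a unit $u_\tau$ with
$$P_\tau\big((w'u_\tau)(w'v)>0\big)\le(1+\bar\kappa_N)/2\quad\text{for all }v\in V\cup(-V).$$
Let $u$ be a limit point of $u_\tau$ as $\tau\downarrow0$. Strict inequalities persist under small perturbations, so for each such $v$,
$$\#\{i:(w_i'u)(w_i'v)>0\}\le n(1+\bar\kappa_N)/2<(n+m)/2 .$$

At most $p-1$ indices have $w_i'u=0$. Choose $\gamma$ fitting those observations exactly, and put $\beta=\gamma+Mu$. For large $M$ we have $\operatorname{sgn}r_i(\beta)=-\operatorname{sgn}(w_i'u)$ for all $i$. Add $m$ points on the hyperplane of $\beta$, with $w'v\neq0$ for all $v\in V$. For each $v\in V$, fewer than half of the $n+m$ ratios are positive and fewer than half are negative. Their median is zero. ∎

## 4 The normal design

### 4.1 Theoretical results

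**Theorem 4.1.** Let $x\sim N(0,I_{p-1})$ and $p\ge3$.

(i) Every set $V$ of $N$ directions has $\kappa(V)\le\frac2\pi\arccos\big(N^{-1/(p-2)}\big)$.

(ii) Let $V$ consist of $N=N_p\ge2p^4$ independent uniform directions, as in AA-UF-1. For each $\delta>0$, with probability tending to one as $p\to\infty$,
$$\kappa(V)\ge(1-\delta)\frac2\pi\arccos\big((p^4/N)^{1/p}\big).$$

**Proof:** (i) Take $u=(0,z')'$ with $z$ uniform on the unit sphere of $\mathbb R^{p-1}$, and write $v=(v_0,b')'$. If $b=0$, then $c(u,v)=0$. Otherwise put $\rho=z'b/\|b\|$ and $X=x'b/\|b\|$. For fixed $z$, $\operatorname{sgn}(w'v)$ is a function of $X$, and $E[\operatorname{sgn}(x'z)\mid X]$ has the sign of $\rho X$. Hence
$$|c(u,v)|\le E\big|E[\operatorname{sgn}(x'z)\mid X]\big|=\big|E[\operatorname{sgn}(x'z)\operatorname{sgn}X]\big|=\frac2\pi\arcsin|\rho| .$$

The variable $1-\rho^2$ has the $\mathrm{Beta}(a,1/2)$ law with $a=(p-2)/2$. Its distribution function satisfies

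$$I(t)=\frac{t^a}{B(a,\frac12)}\int_0^1\frac{s^{a-1}\,ds}{\sqrt{1-ts}}\le t^a\min\Big\{1,\ \frac1{aB(a,\frac12)\sqrt{1-t}}\Big\}. \tag{8}$$

Every $u$ has $|c(u,v)|\ge\kappa(V)$ for some $v\in V$. The union bound gives

$$1\le N\,I\big(\cos^2(\pi\kappa(V)/2)\big), \tag{9}$$

and (i) follows from $I(t)\le t^a$.

(ii) *Step 1.* We first show that for every unit $u$, every $t>0$, and a standard normal $\xi_1$ independent of $w$,

$$\Pr\big(|\xi_1|<t|w'u|\big)\ge\frac2\pi\arctan t. \tag{10}$$

Here $A=w'u\sim N(\mu,1-\mu^2)$, where $\mu$ is the first coordinate of $u$. For $s>0$ put $\ell=1+2s(1-\mu^2)$. Then
$$Ee^{-sA^2}=\ell^{-1/2}e^{-s\mu^2/\ell}\le(1+2s)^{-1/2},$$
because $(1+2s)/\ell=1+2s\mu^2/\ell\le e^{2s\mu^2/\ell}$. So $Ee^{-sA^2}$ is largest at $\mu=0$. Polar coordinates for a standard normal pair give
$$\Pr(|\xi_1|\ge t|A|)=\frac2\pi\int_0^{\pi/2}E\exp\Big(-\frac{t^2A^2}{2\sin^2\theta}\Big)\,d\theta .$$
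This probability is therefore also largest at $\mu=0$. There $\xi_1/A$ is standard Cauchy, which proves (10).

*Step 2.* Define $\alpha\in(0,\pi/2)$ by $\cos^p\alpha=p^4/N$. Then $\alpha^2\ge\sin^2\alpha\ge1-4^{-1/p}\ge1/p$.

Fix a unit $u$. Write a uniform direction as $v=u\sin\varphi+z\cos\varphi$, where $|\varphi|\le\pi/2$ and $z$ is uniform on the unit sphere of $u^\perp$, independent of $\varphi$. Pairing $z$ with $-z$ shows that, for $\varphi\ge\alpha$,
$$E[c(u,v)\mid\varphi]\ge\Pr\big(|w'z|<|w'u|\tan\alpha\big).$$

Let $w_\perp$ be the projection of $w$ on $u^\perp$. Given $w$, the variable $w'z$ is distributed as $\|w_\perp\|\xi_1/\|\xi\|$, with $\xi\sim N(0,I_{p-1})$ independent of $w$. By Chebyshev's inequality, $\Pr(\|w\|>(1+\delta)\|\xi\|)\le C/p$, where $C$ depends only on $\delta$. By (10) and the concavity of arctan,
$$E[c(u,v)\mid\varphi\ge\alpha]\ge\frac2\pi\arctan\frac{\tan\alpha}{1+\delta}-\frac Cp\ \ge\ \frac{2\alpha}{\pi(1+\delta)}-\frac Cp=:m .$$
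For large $p$ we have $m\ge1/p$. Since $c\le1$, it follows that
$$\Pr\big(c(u,v)\ge m-1/p\mid\varphi\ge\alpha\big)\ge1/p .$$

*Step 3.* The cap $\{\varphi\ge\alpha\}$ projects onto a $(p-1)$-dimensional ball of radius $\cos\alpha$. Let $\omega_k$ be the volume of the unit ball in $\mathbb R^k$, so that $\omega_p\le2\omega_{p-1}$. Then
$$\Pr(\varphi\ge\alpha)\ge\frac{\omega_{p-1}\cos^{p-1}\alpha}{p\,\omega_p}\ge\frac{p^3}{2N}.$$
Thus, for a fixed $u$, the probability that no $v\in V$ has $c(u,v)\ge m-1/p$ is at most $e^{-p^2/2}$.

Apply this to the $e^{O(p\log p)}$ vectors given by (H) with $\eta=1/p$. Replacing $u$ by $\tilde u$ changes $c(u,v)$ by at most $2/p$. So $\kappa(V)\ge m-3/p$ with probability tending to one. Since $\alpha\ge p^{-1/2}$, we have $m-3/p\ge(1-\delta)2\alpha/\pi$ for large $p$. ∎

**Corollary 4.1.** Let the design be as in Theorem 4.1 and let $p\to\infty$. For fixed $0<\varepsilon<1/2$ put
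$$\gamma(\varepsilon)=-\log\cos\frac{\pi\varepsilon}{2(1-\varepsilon)} .$$

(i) If $\limsup(\log N)/p<\gamma(\varepsilon)$, then for large $p$ every set of $N$ directions has $\varepsilon^*(V)<\varepsilon$.

(ii) If $\liminf(\log N)/p>\gamma(\varepsilon)$, then $N$ uniform directions have $\varepsilon^*(V)>\varepsilon$ with probability tending to one.

(iii) If $\log N/\log p\to\infty$ and $(\log N)/p\to0$, then $N$ uniform directions have
$$\varepsilon^*(V)=(1+o_P(1))\frac2\pi\sqrt{\frac{2\log N}p}.$$

**Proof:** Combine (3) and Theorem 4.1 with $\kappa_\varepsilon=\frac2\pi\arccos e^{-\gamma(\varepsilon)}$ and with $\arccos e^{-t}\sim\sqrt{2t}$ as $t\downarrow0$. ∎

**Remarks 4.1.**

(I) In the range (iii), the bound (6) is attained up to the factor $\pi/2$. No design and no choice of directions can improve on AA-UF-1 at the normal design by more than this factor, asymptotically.

(II) Matching the ABP $1/3$ of the exact RD median takes $N=2^{p/2+o(p)}$ directions.

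(III) By a linear change of parameters, Theorem 4.1(i) and (9) hold for every nonsingular normal design. ∎

### 4.2 Examples

**Example 4.2.1.** Z19 compares its approximate algorithms on normal data with $N=1000$ and $p$ up to 20. For $p=20$ we have $a=9$ and $aB(a,1/2)=4^9/\binom{18}{9}>5.39$. An ABP of at least $1/3$ means $\kappa(V)\ge1/2$, and then (8) and (9) force
$$N\ge 5.39\cdot2^9/\sqrt2>1900 .$$
So at $p=20$, *every* set of 1000 directions gives an ABP below that of the exact RD median. Table 1 lists bounds for larger $p$. ∎

| | $p=30$ | $p=50$ | $p=100$ | $p=500$ |
|---|---|---|---|---|
| $N=10^3$ | 0.301 | 0.251 | 0.192 | 0.096 |
| $N=10^6$ | 0.368 | 0.316 | 0.249 | 0.130 |

Table 1: Upper bounds on the ABP at the normal design, from (3) and Theorem 4.1(i), rounded up.

## 5 Directions generated from the data

AA-UF-3 uses the responses, so Section 3 does not cover it. For a set $J$ of $p$ observations, it takes the normal of the hyperplane through the points $t_i=w_i/r_i(\beta)$, $i\in J$. Let $\beta_J$ be the exact fit to these observations. Then $t_i'(\beta_J-\beta)=1$ for $i\in J$, so this normal is parallel to $\beta_J-\beta$. We use the latter form, which remains meaningful when some residuals vanish. Directions joining such fits go back to MY93.

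Draw $N$ independent $p$-tuples from $F=F_{\varepsilon,G}$. Discard those that do not determine a fit, and let $\beta_j$ be the fits of the others. Put
$$\widetilde{\mathrm{UF}}(\beta;F)=\max_{j:\,\beta_j\ne\beta}\Big|g\Big(\beta,\frac{\beta_j-\beta}{\|\beta_j-\beta\|};F\Big)\Big|,$$
where an empty maximum is zero. The contamination is chosen before the tuples are drawn. Define the *breakdown probability*, using outer probability if needed, by
$$q_N(\varepsilon)=\lim_{R\to\infty}\sup_G\Pr\big(\widetilde{\mathrm{UF}}(\cdot\,;F_{\varepsilon,G})\text{ has a minimizer of norm}>R\big).$$

**Theorem 5.1.** Let $0<\varepsilon<1/2$ and
$$\lambda=1-\varepsilon+\varepsilon\frac{\sqrt{1-2\varepsilon}}{1-\varepsilon}<1 .$$
For every design satisfying (A1),

$$1-2N\lambda^p\le q_N(\varepsilon)\le\big(1-(1-\varepsilon)^p\big)^N. \tag{11}$$

The lower bound already holds under response contamination along any unit vector. The upper bound is an equality if $x$ is halfspace symmetric about some $\mu$, that is, if $P(b'(x-\mu)>0)=1/2$ for all $b\neq0$.

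**Proof:** Generate each draw by first labelling it an outlier with probability $\varepsilon$.

*Lower bound.* Use response contamination along a unit vector $u$. For all $M$ simultaneously, the draws can be generated from $F_0$, with $y_i$ replaced by $Mw_i'u$ for the outliers.

Consider one tuple $J$, with outlier set $B$ of size $d$. If $d=p$, then $\beta_J=Mu$, and the tuple supplies no direction at $Mu$. Otherwise its direction at $Mu$ is parallel to $a_M=u-\beta_J/M$. As $M\to\infty$, $a_M$ converges almost surely to the nonzero vector $a$ defined by
$$w_i'a=0\ \ (i\in B),\qquad w_i'a=w_i'u\ \ (i\in J\setminus B).$$
By Lemma 2.2, this direction returns zero for all large $M$ unless $|c(u,a)|\ge\kappa_\varepsilon$.

Let $1\le d\le p-1$. Condition on $B$ and on the $w_i$ with $i\in J\setminus B$. The subspace
$$S=\operatorname{span}(u)+\{b:\ w_i'b=0\text{ for all }i\in J\setminus B\}$$
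is then fixed. Almost surely it has dimension $d+1$, and it contains both $u$ and $a$.

Let $z$ be the orthogonal projection of $w$ on $S$. Since $z'b=w'b$ for $b\in S$, the vector $z$ satisfies the hypothesis of Lemma 3.1 in $S$ and defines the same function $c$ there. Moreover, $a$ is orthogonal to the projections of the $w_i$, $i\in B$, which are $d$ independent copies of $z$. Lemma 3.1 with $v=u$ gives
$$\Pr\big(|c(u,a)|\ge\kappa_\varepsilon\mid B\big)\le2(1-\kappa_\varepsilon^2)^{d/2}.$$
This bound is trivial for $d=0$. Its average over $d\sim\mathrm{Bin}(p,\varepsilon)$ is $2\lambda^p$, by (2).

Hence, with probability at least $1-2N\lambda^p$, we have $\widetilde{\mathrm{UF}}(Mu;F_M)=0$ for all large $M$. Fatou's lemma gives the left side of (11).

*Upper bound.* This is the comparison argument of MY93. With probability $1-(1-(1-\varepsilon)^p)^N$, some tuple has no outlier. Let $\beta_j$ be the fit of the first such tuple. Its law does not depend on $G$. For $\beta\ne\beta_j$ and $v=(\beta_j-\beta)/\|\beta_j-\beta\|$,
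$$g(\beta,v;F)=g(\beta_j,v;F)+\|\beta_j-\beta\| .$$
With $K=K(\|\beta_j\|,\varepsilon)$, we get $\widetilde{\mathrm{UF}}(\beta;F)\ge\|\beta-\beta_j\|-K$ and $\widetilde{\mathrm{UF}}(\beta_j;F)\le K$. So every minimizer has norm at most $\|\beta_j\|+2K$. This is a finite random variable whose law is free of $G$, which proves the right side of (11).

*Symmetric designs.* By the compactness argument of Lemma 2.1, choose $\tau>0$ with $P(|b'(x-\mu)|\le\tau)\le\kappa_\varepsilon/4$ for all unit $b$. Take any $M$ with $P(y\ge M)<\kappa_\varepsilon/4$. Under $G$, let $x$ be uniform on the ball of radius $\tau$ about $\mu$, and let $y=M$. Put $\beta=(M,0,\dots,0)'$.

Suppose that a tuple contains an outlier $(x_i,M)$ and supplies a direction $v$ at $\beta$. Then $w_i'v=0$, so $w'v=b'(x-x_i)$ for some $b\ne0$. Each sign of $w'v$ therefore has $F_0$-probability at most $1/2+\kappa_\varepsilon/4$. It follows that each sign of $r(\beta)/w'v$ has $F_0$-probability below $(1+\kappa_\varepsilon)/2$. Under $G$ the ratio is zero almost surely. By (2), $g(\beta,v;F)=0$.

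So $\beta$ is a minimizer whenever every tuple contains an outlier. This event has probability $(1-(1-\varepsilon)^p)^N$, and $M$ may be arbitrarily large. ∎

**Remarks 5.1.**

(I) The right side of (11) is familiar from resampling algorithms (Rousseeuw and Leroy (1987)), where it is the probability that no candidate fit is free of outliers. Here every $\beta$ is a candidate, including the true one, and the failure lies in the approximate depth itself.

(II) For a normal design with $p=20$, $N=1000$ and $\varepsilon=1/3$, the breakdown probability is $(1-(2/3)^{20})^{1000}\approx0.74$. ∎

## 6 The median induced from RD

The RD of RH99 can be written as the infimum of $F(r(\beta)\,w'v\ge0)$ over unit vectors $v$. Let $\mathrm{RD}_V(\beta;F)$ be the minimum over $v\in V\cup(-V)$. Let $\varepsilon^*_{RD}(V)$ be the ABP of its maximizers, defined as in Section 2.1.

**Proposition 6.1.** Assume (A1). Suppose that for some $\beta_0$ the conditional law of $r(\beta_0)$ given $x$ is continuous with median zero. Then, with $\kappa=\kappa(V)$,
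$$\frac{\kappa}{2+\kappa}\le\varepsilon_{RD}^*(V)\le\frac\kappa{1+\kappa}.$$
In particular, (6), Corollary 4.1(i) and Table 1 also bound $\varepsilon^*_{RD}(V)$.

**Proof:** For every $G$, $\mathrm{RD}_V(\beta_0;F_{\varepsilon,G})\ge(1-\varepsilon)/2$. For a divergent sequence $\beta_k$, choose $u$ and $v$ as in the proof of Theorem 2.1(i). This gives
$$\limsup_k\ \sup_G\mathrm{RD}_V(\beta_k;F_{\varepsilon,G})\le\varepsilon+(1-\varepsilon)\frac{1-\kappa}2 .$$
The right side is below $(1-\varepsilon)/2$ when $\varepsilon<\kappa/(2+\kappa)$. In that case the maximizers stay bounded.

Now let $\kappa/(1+\kappa)<\varepsilon<1/2$, and use response contamination along a $u$ attaining $\kappa(V)$. Then
$$\mathrm{RD}_V(Mu;F_M)\to\varepsilon+(1-\varepsilon)\frac{1-\kappa}2>\frac12 .$$
Any $\beta\ne Mu$ has $F_M(r(\beta)\,w'v=0)=0$. Its values at $v$ and $-v$ therefore sum to one, and $\mathrm{RD}_V(\beta;F_M)\le1/2$. For large $M$, the fit $Mu$ is the unique maximizer. ∎

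## 7 Concluding remarks

The number of directions determines the robustness of the approximate PRD median. For every nondegenerate design, a fixed positive ABP requires a number of directions exponential in $p$, and such a number suffices. Polynomially many directions give an ABP of order at most $\sqrt{(\log p)/p}$. Neither adaptive search nor the directions of AA-UF-3 remove the exponential growth.

The results concern the approximate depth and its global maximizers. A local optimizer started near a good fit may never visit the bad fits constructed here, but its robustness then rests on the starting point. Rules that use the responses in other ways are not covered. Indeed, the upper bound in Theorem 5.1 shows that one direction per fit suffices if it points toward a pilot estimate that has not broken down.

It remains open which design allows the highest ABP for given $N$ and $p$. In the range of Corollary 4.1(iii), the normal design is optimal up to a factor of at most $\pi/2$.

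## References

Briend, S., Lugosi, G. and Oliveira, R. I. (2023). On the quality of randomized approximations of Tukey's depth. arXiv:2309.05657.

Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 387–421.

Cuesta-Albertos, J. A. and Nieto-Reyes, A. (2008). The random Tukey depth. *Comput. Statist. Data Anal.* 52, 4979–4988.

Devroye, L. and King, J. (2011). Random hyperplane search trees in high dimensions. arXiv:1106.0461.

Dyckerhoff, R. (2004). Data depths satisfying the projection property. *Allg. Stat. Arch.* 88, 163–190.

Dyckerhoff, R., Mozharovskyi, P. and Nagy, S. (2021). Approximate computation of projection depths. *Comput. Statist. Data Anal.* 157, 107166.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69, 217–232.

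Hawkins, D. M. and Olive, D. J. (2002). Inconsistency of resampling algorithms for high-breakdown regression estimators and a new algorithm. *J. Amer. Statist. Assoc.* 97, 136–159.

Maronna, R. A. and Yohai, V. J. (1993). Bias-robust estimates of regression based on projections. *Ann. Statist.* 21, 965–990.

McMullen, P. (1970). The maximum numbers of faces of a convex polytope. *Mathematika* 17, 179–184.

Nagy, S., Dyckerhoff, R. and Mozharovskyi, P. (2020). Uniform convergence rates for the approximated halfspace and projection depth. *Electron. J. Stat.* 14, 3939–3975.

Rousseeuw, P. J. and Hubert, M. (1999). Regression depth. *J. Amer. Statist. Assoc.* 94, 388–402.

Rousseeuw, P. J. and Leroy, A. M. (1987). *Robust Regression and Outlier Detection.* Wiley, New York.

Van Aelst, S. and Rousseeuw, P. J. (2000). Robustness of deepest regression. *J. Multivariate Anal.* 73, 82–106.

Wagner, U. (2006). On a geometric generalization of the upper bound theorem. *Proc. 47th IEEE Symposium on Foundations of Computer Science*, 635–645.

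Zuo, Y. (2018). Robustness of the deepest projection regression functional. arXiv:1806.09611.

Zuo, Y. (2019). Computation of projection regression depth and its induced median. arXiv:1905.11846.

Zuo, Y. (2021). On general notions of depth for regression. *Statist. Sci.* 36, 142–157.
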